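# On Accelerating Simultaneous Gradient Descent Ascent at a Fixed Stepsize Ratio: A Sharp Local Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a Stackelberg equilibrium of $\min_x\max_y f(x;y)$, Gradient Descent Ascent (GDA) with stepsize ratio $r=2\kappa$ has complexity $\tilde O(\kappa\kappa_x)$, where $\kappa$ and $\kappa_x$ are the local condition numbers (Li et al., 2022). We determine how far this can be improved by methods that move in the span of the simultaneous gradients $(\nabla_xf,-r\nabla_yf)$ for one fixed $r$. These include extra-gradient, optimism, shared momentum and Anderson acceleration. We assume exact gradients and $\kappa$ above an absolute constant, and take the worst case over all dimensions. The best such method needs $\Theta(\kappa^{3/4}\kappa_x^{1/2})$ gradients per digit of accuracy. This exceeds the cost of accelerated alternating updates by a factor of order $\kappa^{1/4}$. As both condition numbers grow, the optimal ratio is asymptotic to $3\kappa$, and we find the leading constant. We also find the exact positive ratio below which no such method can guarantee progress, and we locate the critical ratios of extra-gradient and optimistic GDA to within $1/\kappa_x$.

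## 1 Introduction

Generative adversarial networks and adversarial training lead to problems of the form
$$\min_x\max_y f(x;y),$$
where $f$ need not be convex in $x$. A common way to stabilize training is to give the two players different stepsizes, with ratio $r=\eta_y/\eta_x$.

Li, Farnia, Das and Jadbabaie (2022) quantified this near a differential Stackelberg equilibrium. They showed that GDA can diverge when $r\le\kappa$, and that GDA and the extra-gradient method (EG) have complexity $\tilde O(r\kappa_x)$ when $r\ge2\kappa$. Their matching lower bound concerns these two algorithms with prescribed constant stepsizes. They left open the best ratio for EG and the extension to optimistic GDA (OGDA).

A stepsize ratio can also be combined with momentum, schedules or extrapolation. Since the primal function $\max_yf(\cdot\,;y)$ has local condition number $O(\kappa\kappa_x)$, one might expect acceleration to give $\sqrt{\kappa\kappa_x}$. This raises the following question:

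*If simultaneous two-time-scale gradients may be combined in any way, which ratio is best, and how fast can the iterates converge?*

The answer is $\kappa^{3/4}\kappa_x^{1/2}$. Nonconvexity forces a positive ratio to be of order at least $\kappa$. Such a ratio stretches the real eigenvalues of the dynamics by $r$ and the nonreal ones by $\sqrt r$. The possible eigenvalues then fill approximately a half-disc with two real spikes, and polynomial acceleration on this set loses a factor $r^{1/4}$.

### 1.1 Summary of main contributions

All results assume exact gradients and $\kappa$ above an absolute constant. An *$r$-method* is a method in the span class described above. Lower bounds for general $r$-methods use quadratics whose dimension grows with the number of steps.

- Among positive ratios, some $r$-method guarantees progress if and only if $r>r_*:=\kappa\big(\sqrt{1+1/\kappa_x}-\sqrt{1/\kappa_x}\big)^2$. For constant-step EG and OGDA, $r\ge\kappa$ suffices and $r>\kappa-1/\kappa_x$ is necessary.
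- We find the optimal rate, up to absolute constants, for every $r_*<r\le\kappa^2$. The upper bound is global for quadratics and local for $C^2$ functions. It involves no eigenvector condition number or Jordan block size.
- Over all real $r\neq0$, the best cost per unit of $\log(1/\epsilon)$ is $\Theta(\kappa^{3/4}\kappa_x^{1/2})$, even if $r$ is tuned to the instance. As $\kappa,\kappa_x\to\infty$, the constant tends to $27/(16\sqrt2)$ and the optimal ratio is $(3+o(1))\kappa$.

## 2 Related work

**Two-time-scale methods.** Jin et al. (2020) and Fiez and Ratliff (2021) proved local stability of GDA for sufficiently large ratios, and Chae et al. (2024) studied two-time-scale EG. The closest work is Li et al. (2022), whose spectral lemma bounds the real and imaginary parts of the eigenvalues. We add a lower bound on their modulus and show that the resulting region is essentially filled. Ha (2026) proved tight bounds for stochastic GDA with a fixed ratio and nonincreasing steps in the different setting of nonconvex-PŁ games.

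**Lower bounds and alternation.** Strongly-convex-strongly-concave quadratics give a lower bound of order $\sqrt{\kappa\kappa_x}$ for a wider class of algorithms (Ibrahim et al., 2020; Zhang, Hong and Zhang, 2022). To our knowledge, this was also the best lower bound covering all $r$-methods. Zhang, Wang, Lessard and Grosse (2022) and Lee et al. (2024) showed that alternation speeds up plain GDA. Our separation persists under arbitrary acceleration of the simultaneous method. Its alternating side is an application of the idea of Bramble and Pasciak (1988).

**Polynomial methods.** The link between iteration rates and Green functions is classical (Eiermann et al., 1985; Driscoll et al., 1998), as are Faber polynomials and stagnation on roots of unity. Azizian et al. (2020) brought this viewpoint to games. Wathen et al. (1995) obtained fractional exponents of a similar kind for symmetric Stokes systems with spectrum on two intervals. Our contribution is to identify the spectral set of the Stackelberg class, control its non-normality, and optimize the resulting rate over $r$.

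## 3 Preliminaries

**Notation.** Norms are Euclidean or spectral. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Let $\mathcal P_T$ be the set of real polynomials of degree at most $T$ with $p(0)=1$.

For a compact set $E\subset\mathbb C$ containing a segment, $g_E$ is the Green function of the unbounded component of its complement, with pole at infinity, extended by zero elsewhere. It is conformally invariant and decreases as $E$ grows. The Bernstein–Walsh inequality (Ransford, 1995) gives
$$\max_E|p|\ge e^{-Tg_E(0)}\qquad(p\in\mathcal P_T).\tag{1}$$

### 3.1 Problem setup

We use the setting of Li et al. (2022), with the smoothness constant scaled to $1$ and the equilibrium at the origin. Write $z=(x,y)$, $\mu=1/\kappa$ and $\mu_x=1/\kappa_x$. Throughout, $\kappa_x\ge1$ and $\kappa\ge\kappa_0$, a sufficiently large absolute constant.

**Definition 3.1.** The class $\mathcal F$ consists of the $C^2$ functions, in any finite dimensions, with $\nabla f(0)=0$ and
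$$\nabla^2f(0)=\begin{pmatrix}C&B\\B^\top&-A\end{pmatrix},\quad \mu I\preceq A\preceq I,\quad\|B\|,\|C\|\le1,\quad C+BA^{-1}B^\top\succeq\mu_xI.$$
Its quadratic members form the class $\mathcal Q$. A *scalar game* $(a,b,c)$ is a member of $\mathcal Q$ with one-dimensional $x$ and $y$.

The class $\mathcal Q$ is closed under direct sums.

**Learning dynamics.** For real $r\ne0$, define
$$V_r=(\nabla_xf,-r\nabla_yf),\qquad J_r=DV_r(0)=\begin{pmatrix}C&B\\-rB^\top&rA\end{pmatrix}.$$

**Definition 3.2.** An *$r$-method* produces points
$$z^t\in z^0+\operatorname{span}\{V_r(z^0),\dots,V_r(z^{t-1})\}.$$
The coefficients may be negative, adaptive or random, and may depend on $f$.

On a quadratic, $z^T=p(J_r)z^0$ for some $p\in\mathcal P_T$. With $\eta=\eta_x$, two examples are
$$\text{EG: }\ z^+=z-\eta V_r(z-\eta V_r(z)),\qquad\text{OGDA: }\ z^{t+1}=z^t-2\eta V_r(z^t)+\eta V_r(z^{t-1}),$$
where $z^{-1}=z^0$ and one EG update counts as two steps. The definition excludes alternating updates, time-varying ratios and player-specific momentum.

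Let $\Sigma_r$ be the set of eigenvalues of $J_r$ over all scalar games. It is compact and contains $[\mu_x,1]$. Define
$$\gamma(r)=g_{\Sigma_r}(0).$$

## 4 Main results

### 4.1 Lower bounds on the stepsize ratio

Recall that $r_*=\kappa(\sqrt{1+\mu_x}-\sqrt{\mu_x})^2$, so $\kappa/6<r_*<\kappa$.

**Theorem 4.1.** Let $0<r\le r_*$ and $T\ge1$. There are $f\in\mathcal Q$, with $x,y\in\mathbb R^{2T+2}$, and $z^0\neq0$ such that every $r$-method satisfies $\|z^t\|\ge\|z^0\|$ for all $t\le T$. Moreover, $\gamma(r)=0$.

Theorems 4.3 and 4.4 show that this threshold is exact. For EG and OGDA, the threshold is within $1$ of that of GDA.

**Theorem 4.2.**

1. If $r\ge\kappa$, then EG and OGDA with $\eta=1/(4r)$ converge locally and linearly for every $f\in\mathcal F$.
2. There is $f\in\mathcal Q$, with $x,y\in\mathbb R^2$, such that for all $0<r\le\kappa-1/\kappa_x$ and all $\eta>0$, both methods diverge from some initial points arbitrarily close to $0$.

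### 4.2 Optimal convergence rate

We first show that $\gamma(r)$ is the optimal exponential rate at ratio $r$.

**Theorem 4.3.** Let $T\ge1$.

1. For each $r\ne0$, there are $f\in\mathcal Q$ and $z^0\ne0$ such that every $r$-method satisfies $\|z^T\|\ge e^{-\gamma(r)T}\|z^0\|$.
2. There is a single pair $f\in\mathcal Q$, $z^0\ne0$ such that, for all $r\ne0$, every $r$-method satisfies $\|z^T\|\ge(2T+2)^{-3/2}e^{-\gamma(r)T}\|z^0\|$.
3. For $r_*<r\le\kappa^2$, there is an $r$-method, with coefficients depending only on $(\kappa,\kappa_x,r,T)$, such that
$$\|z^T\|\le c_0T^{11}e^{-\gamma(r)T}\|z^0\|,$$
where $c_0$ is absolute. This holds for every $z^0$ if $f\in\mathcal Q$, and for all sufficiently small $z^0$ if $f\in\mathcal F$.

Our main theorem evaluates this rate.

**Theorem 4.4.** Let $\gamma^*=\sup_{r\ne0}\gamma(r)$.

1. For $r_*<r\le\kappa^2$ and $\Delta=(r-r_*)/\kappa$,
$$\frac1{\gamma(r)}\asymp r^{3/4}\left(\frac{\kappa_x^{1/4}}{\Delta}+\sqrt{\frac{\kappa_x}{\Delta}}\right).$$
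2. We have $1/\gamma^*\asymp1/\gamma(3\kappa)\asymp\kappa^{3/4}\kappa_x^{1/2}$.
3. If $\kappa,\kappa_x\to\infty$ at any relative speed, then
$$\frac1{\gamma^*}=\left(\frac{27}{16\sqrt2}+o(1)\right)\kappa^{3/4}\kappa_x^{1/2},$$
and $\gamma(r)/\gamma^*\to1$ if and only if $r/\kappa\to3$.

**Remark 1.** At $r=\kappa$, where GDA can diverge, $1/\gamma(r)\asymp(\kappa\kappa_x)^{3/4}$. For $2\kappa\le r\le\kappa^2$, we have $1/\gamma(r)\asymp r^{1/4}\sqrt{\kappa\kappa_x}$.

**Remark 2.** Take $r=3\kappa$ and choose $T\asymp\gamma^{-1}\log(1/\gamma)$ so that $c_0T^{11}\le e^{\gamma T/2}$. Restarting every $T$ steps reaches $\|z\|\le\epsilon\|z^0\|$ with
$$O\big(\kappa^{3/4}\kappa_x^{1/2}\log(\kappa\kappa_x/\epsilon)\big)$$
gradients. For $f\in\mathcal F$, the required neighborhood does not depend on $\epsilon$.

### 4.3 Comparison with alternating updates

Let $\mathrm{Alt}(z)=(x^+,y^+)$ be the alternating GDA step
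$$y^+=y+2\kappa\nabla_yf(x;y),\qquad x^+=x-\nabla_xf(x;y^+),$$
which has ratio $2\kappa$. The symmetrization of Bramble and Pasciak gives the following bound.

**Proposition 4.5.** For every $f\in\mathcal Q$, $T$ steps of Chebyshev iteration on the field $z-\mathrm{Alt}(z)$ give
$$\|z^T\|\le2\sqrt{2\kappa}\,\exp\big(-2T/\sqrt{15\kappa\kappa_x}\big)\|z^0\|.$$

Thus the additional factor $\kappa^{1/4}$ in Theorem 4.4 is a cost of the simultaneous fixed-ratio scheme itself.

## 5 Analysis through quadratic functions

For $r>0$, put
$$m=r\mu,\qquad d=\frac{m-1}2,\qquad\rho=\sqrt{m\mu_x},\qquad\ell=\min\{m,\mu_x\}\le\rho.$$
With $m_*=r_*\mu\in(1/6,1)$, we have
$$2(\rho+d)=(\sqrt m-\sqrt{m_*})(\sqrt m+1/\sqrt{m_*}).\tag{2}$$
Hence $r>r_*$ if and only if $d>-\rho$, and in that case $\rho+d\asymp\Delta$. Define
$$K(R)=[\ell,r]\cup\{\lambda:\operatorname{Re}\lambda\ge d,\ \rho\le|\lambda|\le R\}.$$

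The first lemma determines the spectral set up to an additive constant in its outer radius.

**Lemma 5.1.** Let $r>r_*$ and $f\in\mathcal Q$. All eigenvalues of $J_r$ lie in $K(\sqrt r+1)$. If also $r\le\kappa^2$, they lie in $\Sigma_r$, the set $\Sigma_r$ is connected, and
$$K(\sqrt r-1)\subseteq\Sigma_r\subseteq K(\sqrt r+1).$$

As $r\downarrow r_*$, this set closes around the origin, which explains Theorem 4.1. The next lemma removes any need for diagonalizability.

**Lemma 5.2.** Let $r_*<r\le\kappa^2$ and $f\in\mathcal Q$. If $|\lambda|\le2r$ and $\delta=\operatorname{dist}(\lambda,\Sigma_r)>0$, then $\|(J_r-\lambda)^{-1}\|\lesssim r^4/\delta^5$.

We compare $\Sigma_r$ with the model set
$$Q(R,X,w_1)=\{w:|w|\le R,\ \operatorname{Re}w\le0\}\cup[-X,w_1].$$

**Lemma 5.3.** If $0\le w_1<w_0\le R\le X/2$, then
$$g_{Q(R,X,w_1)}(w_0)\asymp\sqrt{\frac{w_0^2-w_1^2}{RX}}.$$
The ratio of the left side to the right side tends to $16\cdot3^{-9/4}$ as $w_0/R\to0$ and $R/X\to0$, uniformly in $w_1$.

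In our application $R\asymp\sqrt r$ and $X\asymp r$, so $\sqrt{RX}\asymp r^{3/4}$. All proofs are in the appendices.

## 6 Conclusion

For simultaneous methods with a fixed ratio, the local cost $\kappa\kappa_x$ per digit can be reduced to order $\kappa^{3/4}\kappa_x^{1/2}$ and no further. Our optimal method is analyzed in exact arithmetic, and a stable short recurrence with the same rate would be useful. We have not determined the best rate of GDA when the ratio varies over time, or whether our rate is attainable globally on nonquadratic problems.

## A Proofs for lower bounds

Given finitely many $\lambda_j\in\Sigma_r$ and probability weights $\omega_j$, choose scalar games with corresponding unit eigenvectors $v_j\in\mathbb C^2$. Take two copies of each game, initialized at $\sqrt{\omega_j}\operatorname{Re}v_j$ and $\sqrt{\omega_j}\operatorname{Im}v_j$. Their direct sum satisfies, for every real polynomial $p$,
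$$\|z^0\|=1,\qquad\|p(J_r)z^0\|^2=\sum_j\omega_j|p(\lambda_j)|^2.\tag{3}$$

### A.1 Proof of Theorem 4.1

By (2), $m+2\rho\le1$. For any angle $\theta$, set
$$a=\mu,\qquad c=2\rho\cos\theta-m,\qquad b^2=\mu(\mu_x-c).$$
Then $-1\le c\le2\rho-m\le\mu_x$. Hence $0\le b^2\le2\mu\le1$ and $c+b^2/a=\mu_x$, so this is a scalar game. Its Jacobian has trace $2\rho\cos\theta$ and determinant $\rho^2$. Thus $\Sigma_r$ contains the circle $|\lambda|=\rho$, and $\gamma(r)=0$.

Apply (3) with equal weights at $\lambda_j=\rho e^{2\pi ij/(T+1)}$, $0\le j\le T$. For $p=\sum_kp_k\lambda^k\in\mathcal P_T$, discrete Parseval gives
$$\|p(J_r)z^0\|^2=\sum_kp_k^2\rho^{2k}\ge p_0^2=1.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.3, parts 1 and 2

*Part 1.* The probability measures $\nu$ on $\Sigma_r$ form a weak-$*$ compact convex set. The integral $\int|p|^2d\nu$ is continuous and linear in $\nu$, and continuous and convex in $p$. Sion's minimax theorem and (1) give
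$$\max_\nu\inf_{p\in\mathcal P_T}\int|p|^2d\nu=\inf_{p\in\mathcal P_T}\max_{\Sigma_r}|p|^2\ge e^{-2\gamma(r)T}.$$
Only finitely many moments of $\nu$ appear. By Carathéodory's theorem, some maximizing measure has finite support. Apply (3).

*Part 2.* The scalar games form a compact set $\mathcal H\subset\mathbb R^3$ with nonempty interior. The polynomials of degree at most $2T$ on $\mathcal H$ form a space of dimension $N=\binom{2T+3}3$.

Choose Fekete points $h_1,\dots,h_N\in\mathcal H$, that is, points maximizing the absolute interpolation determinant of this space. By Cramer's rule, their Lagrange polynomials are bounded by $1$ on $\mathcal H$. Thus $\max_{\mathcal H}|q|\le\sum_j|q(h_j)|$ for every $q$ in the space.

Take two copies of each $h_j$, initialized at $(1,0)$ and $(0,1)$. Then $\|z^0\|^2=2N\le(2T+2)^3$. For any $r$ and $p\in\mathcal P_T$, the squared Frobenius norm $q(h)=\|p(J_r(h))\|_F^2$ has degree at most $2T$. Therefore
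$$\|p(J_r)z^0\|^2=\sum_jq(h_j)\ge\max_{\mathcal H}q\ge\max_{\Sigma_r}|p|^2\ge e^{-2\gamma(r)T}.\qquad\blacksquare$$

## B Analysis of the spectral properties

As in Li et al. (2022), we work with the Schur complement
$$H(\lambda)=C-\lambda+rB(rA-\lambda)^{-1}B^\top.$$
For a complex unit vector $u$, diagonalizing $A$ gives the rational function
$$\varphi_u(\lambda):=u^*H(\lambda)u=c-\lambda+\sum_{j=1}^k\frac{\nu_j}{t_j-\lambda}.$$
Here $|c|\le1$, the $t_j\in[m,r]$ are distinct, $\nu_j>0$, $\sum_j\nu_j\le r$, and $s:=\varphi_u(0)\ge\mu_x$. Every eigenvalue of $J_r$ outside $[m,r]$ is a zero of some $\varphi_u$.

### B.1 Proof of Lemma 5.1

We prove the eigenvalue inclusions for all zeros of all $\varphi_u$.

*Real zeros.* For $\lambda>r$, we have $\varphi_u(\lambda)<0$. For $0\le\lambda<\ell$, we have $\varphi_u(\lambda)\ge s-\lambda>0$. For $\lambda<0$, the inequality $t_j/(t_j-\lambda)\ge m/(m-\lambda)$ gives
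$$(m-\lambda)\varphi_u(\lambda)\ge\lambda^2-(m+c)\lambda+ms\ge\lambda^2+2d|\lambda|+\rho^2>0,$$
since $d>-\rho$. So all real zeros lie in $[\ell,r]$.

*Nonreal zeros.* The imaginary part of $\varphi_u(\lambda)=0$ shows that the weights $\nu_j/|t_j-\lambda|^2$ sum to one. Write $\mathbb E$ for the average over the $t_j$ with these weights. The real part gives $c+\mathbb Et=2\operatorname{Re}\lambda$, so $\operatorname{Re}\lambda\ge d$. Moreover,
$$|\lambda-c|^2=|\mathbb Et-\lambda|^2\le\mathbb E|t-\lambda|^2\le r,\qquad s=c+\mathbb E\frac{|t-\lambda|^2}t=|\lambda|^2\,\mathbb E\frac1t.\tag{4}$$
Hence $\rho\le|\lambda|\le\sqrt r+1$. This proves the inclusion in $K(\sqrt r+1)$.

Now assume $r\le\kappa^2$, so that $m^2\le r$.

*Realizing real points.* Games with $b=0$ realize $[\mu_x,1]\cup[m,r]$. A point $\lambda\in(1,m)$ is realized by
$$a=\mu,\qquad c=1,\qquad rb^2=(\lambda-1)(m-\lambda).\tag{5}$$
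This is a scalar game because $rb^2\le m^2\le r$. Thus $[\ell,r]\subseteq\Sigma_r$, and this interval contains all real points of $K(\sqrt r+1)$.

*Realizing nonreal points.* For $t\in[m,r]$, put
$$a=t/r,\qquad c'=2\operatorname{Re}\lambda-t,\qquad rb^2=|\lambda-t|^2=|\lambda-c'|^2.$$
The Jacobian of $(a,b,c')$ has eigenvalues $\lambda,\bar\lambda$, and $c'+b^2/a=|\lambda|^2/t$. So this is a scalar game provided that
$$|c'|\le1,\qquad|\lambda-c'|^2\le r,\qquad|\lambda|^2\ge\mu_xt.\tag{6}$$

If $\lambda\in K(\sqrt r-1)$, take $t=\max\{m,2\operatorname{Re}\lambda-1\}\le r$. The three conditions follow, respectively, from $\operatorname{Re}\lambda\ge d$, from $|\lambda|\le\sqrt r-1$, and from $|\lambda|^2\ge\max\{m\mu_x,2\operatorname{Re}\lambda-1\}$.

Any remaining nonreal zero has $|\lambda|>\sqrt r-1\ge3$. For it, take $t$ to be the average $\mathbb Et$, so that $c'=c$. Then (4) and $t\le2|\lambda|+1\le|\lambda|^2$ give (6).

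*Connectedness.* Deform any scalar game by raising $c$ to $1$ and then shrinking $b$ to $0$. It remains a scalar game, and its eigenvalues move continuously into $[\ell,r]$. $\blacksquare$

### B.2 Proof of Lemma 5.2

Suppose $k\ge1$. The function $\varphi_u$ has $k+1$ zeros, all in $\Sigma_r$ by B.1. It changes sign between consecutive poles, so we can select one zero in each of these $k-1$ gaps. Call the other two zeros $\lambda_1,\lambda_2$. Interlacing and partial fractions give
$$\varphi_u(\lambda)=-(\lambda-\lambda_1)(\lambda-\lambda_2)\sum_j\frac{\omega_j}{\lambda-t_j},\qquad\omega_j>0,\quad\sum_j\omega_j=1.$$
The segment $[m,r]$ is convex and at distance at least $\delta$ from $\lambda$. So there is $\theta$ with $\operatorname{Re}(e^{i\theta}(\lambda-t))\ge\delta$ for all $t\in[m,r]$. Since $|\lambda-t|\le3r$, the sum has modulus at least $\delta/(9r^2)$. Thus
$$|\varphi_u(\lambda)|\ge\delta^3/(9r^2).$$
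This also holds for $k=0$, where $|\varphi_u(\lambda)|\ge\delta$ and $\delta\le3r$.

As $u$ is arbitrary, $\|H(\lambda)^{-1}\|\le9r^2/\delta^3$. With $G=(rA-\lambda)^{-1}$, we have $\|G\|\le1/\delta$ and
$$(J_r-\lambda)^{-1}=\begin{pmatrix}0&0\\0&G\end{pmatrix}+\begin{pmatrix}I\\rGB^\top\end{pmatrix}H(\lambda)^{-1}\begin{pmatrix}I&-BG\end{pmatrix}.$$
Each outer factor has norm $O(r/\delta)$, which proves the claim. $\blacksquare$

### B.3 Proof of Lemma 5.3

The map $w=R\tan\zeta$ takes the strip $0<\operatorname{Re}\zeta<3\pi/4$ conformally onto the complement of the half-disc in the Riemann sphere. Hence $u=\tan^2(2\zeta/3)$ maps the complement of $Q$ onto
$$\mathbb C\setminus\big((-\infty,u_1]\cup[u_2,\infty)\big).$$
It sends $\infty$ to $3$ and $w_0$ to $u_0$, where
$$u_j=\tan^2\Big(\tfrac23\arctan\tfrac{w_j}R\Big)\quad(j=0,1),\qquad u_2=\tan^2\Big(\tfrac\pi3+\tfrac23\arctan\tfrac RX\Big).$$
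Next, $v=\sqrt{(u-u_1)/(u_2-u)}$ maps this domain onto the right half-plane. There the Green function with pole $v_\infty>0$ is $\log|(v+v_\infty)/(v-v_\infty)|$. Therefore
$$\tanh^2\frac{g_Q(w_0)}2=\frac{(u_0-u_1)(u_2-3)}{(u_2-u_0)(3-u_1)}.$$
Under the hypotheses, $u_0\le1/3$ and $3<u_2\lesssim1$. So the right side is at most $1/9$, and its denominator is of order one.

As a function of $(w_j/R)^2\in[0,1]$, the number $u_j$ has a continuous positive derivative, equal to $4/9$ at zero. As a function of $R/X\in[0,1/2]$, the number $u_2$ has a continuous positive derivative, equal to $16/\sqrt3$ at zero. This gives the two-sided estimate. The limiting constant is
$$2\left(\frac49\cdot\frac{16}{\sqrt3}\cdot\frac19\right)^{1/2}=16\cdot3^{-9/4}.\qquad\blacksquare$$

## C Proofs of the convergence results

### C.1 Proof of Theorem 4.3, part 3

By Lemma 5.1, the component $\Omega$ of $\hat{\mathbb C}\setminus\Sigma_r$ containing $\infty$ is simply connected and contains $(-\infty,0]$. Let $\psi:\{|\omega|>1\}\to\Omega$ be the conformal map with $\psi(\omega)=\tau\omega+O(1)$ and $\tau>0$. Let $\phi=\psi^{-1}$. Then $\log|\phi|=g_{\Sigma_r}$, and $\phi(0)$ is real by symmetry.

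Since $[\ell,r]\subseteq\Sigma_r\subseteq\{|\lambda|\le r\}$, the capacity $\tau$ is of order $r$, and $|\phi(\lambda)|\ge|\lambda|/r$. Löwner's distortion theorem (Duren, 1983) states that
$$\tau(1-|\omega|^{-2})\le|\psi'(\omega)|\le\tau(1-|\omega|^{-2})^{-1}.$$

Let $\Gamma=\{|\phi|=1+1/T\}$. This curve has length $O(rT)$ and lies in $\{|\lambda|\le2r\}$. Pulling back a shortest segment from $\Gamma$ to $\Sigma_r$ gives
$$\operatorname{dist}(\Gamma,\Sigma_r)\ge\tau\int_1^{1+1/T}(1-s^{-2})\,ds\gtrsim r/T^2.$$

Let $P_T$ be the Faber polynomial, the polynomial part of $\phi^T$ at infinity. Its coefficients are real. Since $\phi^T-P_T$ is holomorphic in $\Omega$ and vanishes at infinity,
$$P_T(J_r)=\frac1{2\pi i}\oint_\Gamma\phi(\lambda)^T(\lambda-J_r)^{-1}d\lambda.$$
On $\Gamma$ we have $|\phi|^T\le e$, and Lemma 5.2 bounds the resolvent by $O(T^{10}/r)$. Thus $\|P_T(J_r)\|\lesssim T^{11}$.

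The scalar version of this integral gives $|P_T|\lesssim T^3$ on $\Sigma_r$. The maximum principle in $\Omega$ then gives $|\phi(0)^T-P_T(0)|\lesssim T^3$. Consequently
$$p=1+\frac{P_T-P_T(0)}{\phi(0)^T}\in\mathcal P_T\qquad\text{satisfies}\qquad\|p(J_r)\|\lesssim T^{11}e^{-\gamma(r)T}.$$

To implement $p$, expand $1-p(\lambda)=\lambda\sum_{t<T}\alpha_t(1-\lambda/r)^t$. Run GDA, $z^{t+1}=z^t-V_r(z^t)/r$, up to $z^{T-1}$, and output
$$z^T=z^0-\sum_{t<T}\alpha_tV_r(z^t).$$
For quadratics this equals $p(J_r)z^0$. For $f\in\mathcal F$, the map $z^0\mapsto z^T$ is $C^1$, fixes $0$, and has derivative $p(J_r)$ there. Doubling the constant gives the local bound. $\blacksquare$

### C.2 Proof of Theorem 4.2

Let $\lambda$ be an eigenvalue of $J_r$. Put $\xi=\eta\lambda\ne0$, $u=-2\operatorname{Re}\xi$ and $n=|\xi|^2$. The EG multiplier satisfies
$$|1-\xi+\xi^2|^2-1=u-n+u^2+un+n^2.\tag{7}$$
The OGDA multipliers are the roots of $\chi(\zeta)=\zeta^2-(1-2\xi)\zeta-\xi$. They differ from $0$ and $1$, and satisfy
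$$\frac1\xi=\frac1{1-\zeta}-\frac1\zeta=v-\frac1v,\qquad v=1-\frac1\zeta.\tag{8}$$

*Part 1.* Here $d\ge0$, so Lemma 5.1 gives $\operatorname{Re}\xi\ge0$ and $|\xi|\le1/4$. Thus $-1/2\le u\le0$ and $0<n<1$, and (7) is negative.

Suppose an OGDA root had $|\zeta|\ge1$. Then $\operatorname{Re}v>0$ and $|v|\le2$. Since $0\le\operatorname{Re}(1/\xi)=(1-|v|^{-2})\operatorname{Re}v$, we get $|v|\ge1$. Hence $|1/\xi|\le3$, a contradiction. Both linearizations therefore have spectral radius below one, which implies local linear convergence.

*Part 2.* Take the direct sum of $(1,0,1)$ and $(\mu,\sqrt{\mu(1+\mu_x)},-1)$. The second game is the one used by Li et al. (2022) for their rate lower bound.

If $\eta r>1$, the first game has $\xi=\eta r>1$. Then $1-\xi+\xi^2>1$ and $\chi(-1)=2-3\xi<0$, so both methods are unstable.

Now let $\eta r\le1$. The second game has trace $m-1<0$ and determinant $m\mu_x>0$. If its eigenvalues are real, then $\xi<0$. In that case $1-\xi+\xi^2>1$ and $\chi(1)<0$, so both methods are again unstable. Otherwise,
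$$\operatorname{Re}\frac1\xi=-\frac{(\kappa-r)\kappa_x}{2\eta r}\le-\frac12.$$
This means $u\ge n$, so (7) is positive.

For OGDA, a root on the unit circle would give $\operatorname{Re}(1/\xi)=\frac12-\operatorname{Re}\zeta>-\frac12$ by (8). So the number of roots outside the unit circle is constant on the connected set $\{\xi\neq0:\operatorname{Re}(1/\xi)\le-1/2\}$. It is positive at $\xi=-1$. Finally, the initialization $z^{-1}=z^0$ excites an unstable mode, because $1$ is not a root. $\blacksquare$

### C.3 Proof of Proposition 4.5

Put $r=2\kappa$ and $E=rA-I\succeq I$. The field $z-\mathrm{Alt}(z)$ has matrix
$$W=\begin{pmatrix}C+rBB^\top&-BE\\-rB^\top&rA\end{pmatrix}.$$
The matrix $D=\operatorname{diag}(I,(E/r)^{1/2})$ has condition number at most $\sqrt r$, and $DWD^{-1}$ is symmetric.

For $\lambda=\mu_x/3$, the lower right block of $DWD^{-1}-\lambda$ is positive definite. Its Schur complement is
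$$C-\lambda+(1-\lambda)rB(rA-\lambda)^{-1}B^\top\succeq(1-\lambda)(C+BA^{-1}B^\top)+\lambda(C-I)\succeq(\mu_x-3\lambda)I=0.$$
The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence the spectrum of $W$ lies in $[\mu_x/3,5\kappa]$. On this interval, the normalized Chebyshev polynomial of degree $T$ is bounded by $2\exp(-2T/\sqrt{15\kappa\kappa_x})$. $\blacksquare$

## D Proof of Theorem 4.4

Write $G(r)=\kappa^{3/4}\kappa_x^{1/2}\gamma(r)$. By Theorem 4.1, $G=0$ on $(0,r_*]$. In the first two cases we use the coordinate $w=d-\lambda$.

### D.1 The case $r_*<r\le\kappa^2$ and $d\ge\rho$

Here $m>1$ and $\ell=\mu_x\le d\le(\sqrt r-1)/2$. By Lemma 5.1, the image of $\Sigma_r$ lies between
$$Q(\sqrt r-1-d,\ r-d,\ d-\mu_x)\qquad\text{and}\qquad Q(\sqrt r+1,\ r-d,\ d-\mu_x).$$
The origin corresponds to $w_0=d$. Lemma 5.3 gives
$$G(r)\asymp m^{-3/4}\sqrt{m-1-\mu_x}.\tag{9}$$
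As $\kappa\to\infty$, the ratio of the two sides tends to $16\cdot3^{-9/4}$, uniformly for bounded $m$.

Since $m-1-\mu_x\asymp d\asymp\Delta$, we obtain $1/\gamma(r)\asymp r^{3/4}\sqrt{\kappa_x/\Delta}$. This is part 1 in the present case, because $\Delta\gtrsim\sqrt{\mu_x}$.

### D.2 The case $|d|<\rho$

Here $m_*<m<1/m_*$. Thus $r\asymp\kappa$, $\rho\asymp\sqrt{\mu_x}$, $\ell\asymp\mu_x$ and $\Delta\lesssim\sqrt{\mu_x}$. In the $w$-plane, $K(R)$ becomes
$$[d-r,d-\ell]\cup\big(\{|w-d|\le R\}\setminus U\big),\qquad U=\{\operatorname{Re}w>0\}\cup\{|w-d|<\rho\}.$$

*Straightening $U$.* Write $d=\rho\cos\theta$ with $0<\theta<\pi$. Put $q=\rho\sin\theta$ and $\sigma=\pi/(\pi+\theta)$. Define
$$F(q\cot\zeta)=\sigma q\cot(\sigma\zeta),\qquad\frac{\theta-\pi}2<\operatorname{Re}\zeta<\frac{\theta+\pi}2.$$
The map $F$ is univalent on the sphere minus the arc $\{|w-d|=\rho,\ \operatorname{Re}w\le0\}$. It fixes $\infty$, and it is real and increasing on each of the two real intervals of its domain. The set $U$ corresponds to $0<\operatorname{Re}\zeta<(\theta+\pi)/2$, so $F(U)$ is the right half-plane.

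For $|w|>2\rho$ we have $\zeta=\arctan(q/w)$. Hence $F(w)=w+O(q^2/|w|)$ there, uniformly in $\theta$. Set
$$w_0=F(d),\qquad w_1=F(d-\ell),\qquad X=-F(d-r)=r+O(1),$$
using the boundary value $w_1=0$ if $\ell=\rho$.

For $R=\sqrt r\pm1$, these properties show that $F$ maps the complement of $K(R)$ onto the complement of a set lying between $Q(\sqrt r-c_1,X,w_1)$ and $Q(\sqrt r+c_1,X,w_1)$. Here $c_1$ is an absolute constant.

*Estimating $w_0$.* Since $\pi/2-\sigma\theta=\sigma(\pi-\theta)/2$, we have $\cot(\sigma\theta)\asymp(\pi-\theta)/\theta$. Also $\sin\theta\asymp\theta(\pi-\theta)$. Therefore
$$w_0=\sigma\rho\sin\theta\cot(\sigma\theta)\asymp\rho(\pi-\theta)^2\asymp\rho+d\asymp\Delta.$$

*Estimating $w_0-w_1$.* Harnack's inequality for $\operatorname{Re}F$ on $|w-d|<\rho$ gives $w_1\ge w_0(\rho-\ell)/(\rho+\ell)$. Hence $w_0-w_1\le2w_0\ell/\rho$.

For the reverse bound we use Koebe's theorem: a univalent image of a disc of radius $s$ contains the disc about the image of the center whose radius is $s/4$ times the modulus of the derivative there. Apply it to $F^{-1}$ on the disc of radius $w_0$ about $w_0$. Since $d-\rho\notin U$, we get $F'(d)\ge w_0/(4\rho)$. Applying it to $F$ on $|w-d|<\ell$ then gives $w_0-w_1\ge w_0\ell/(16\rho)$.

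Thus $w_0^2-w_1^2\asymp\Delta^2\sqrt{\mu_x}$. Lemma 5.3 and conformal invariance give
$$\gamma(r)\asymp r^{-3/4}\Delta\,\mu_x^{1/4}.$$
Since $\Delta\lesssim\sqrt{\mu_x}$, this completes part 1. It also shows that $G(r)\lesssim\mu_x^{1/4}$ in this case.

### D.3 Very large ratios and negative ratios

We use the classical formula for $E=[e_1,e_2]\cup[e_3,e_4]$ (Widom, 1969). The function $g_E$ is continuous and vanishes on $E$, and for real $t\notin E$,
$$|g_E'(t)|=|t-t_0|\prod_i|t-e_i|^{-1/2}.\tag{10}$$
Here $t_0$ is the mean of $t$ on $(e_2,e_3)$ under the weight $\prod_i|t-e_i|^{-1/2}$.

*Suppose $r>\kappa^2$.* Then $m>\kappa$. For $1<\lambda\le\kappa$, formula (5) still defines a scalar game, since $rb^2\le\kappa m=r$. So $\Sigma_r\supseteq[\mu_x,\kappa]\cup[m,r]$. Integrating (10) over $[0,\mu_x]$ and using $t_0\le m$ gives
$$\gamma(r)\lesssim\frac{m\sqrt{\mu_x}}{\sqrt{\kappa mr}}=\frac{\sqrt{\mu_x}}\kappa.$$
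Thus $G(r)\lesssim\kappa^{-1/4}$.

*Suppose $r<0$,* and now write $m=|r|\mu$. Games with $b=0$ realize $[-\kappa m,-m]$. Every scalar game has $\det J_r<0$, and hence exactly one positive eigenvalue. The set of scalar games is connected, so these positive eigenvalues fill an interval.

For the game $(\mu,\sqrt{\mu(1+\mu_x)},-1)$, the positive eigenvalue solves $\lambda^2+(1+m)\lambda=m\mu_x$. It is therefore at most $\alpha=m\mu_x/(1+m)$. For the game $(\mu,1,1)$, the positive eigenvalue $\beta$ solves $(\beta-1)(\beta+m)=\kappa m$. This implies $1/\beta\le1/\kappa+1/\sqrt{\kappa m}$, and so
$$\frac\alpha\beta\le\mu_x\left(\frac1\kappa+\frac1{2\sqrt\kappa}\right).$$

Apply (10) to $[-\kappa m,-m]\cup[\alpha,\beta]\subseteq\Sigma_r$. The weight defining $t_0$ is a product of three factors:

- the arcsine weight on $(-m,\alpha)$, whose mean is at least $-m/2$;
- the increasing factor $(\beta-t)^{-1/2}$, which can only raise the mean;
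- the factor $(t+\kappa m)^{-1/2}$, which is constant up to relative error $O(1/\kappa)$.

Hence $-m(\frac12+O(1/\kappa))\le t_0\le\alpha\le m\mu_x$. Integrating over $[0,\alpha]$ gives
$$\gamma(r)\le\frac{2\sqrt\alpha\,\big(\frac12+\mu_x+O(1/\kappa)\big)}{\sqrt{\kappa(\beta-\alpha)}},\qquad\text{so}\qquad G(r)\le\frac{1+2\mu_x}{\sqrt2}+O(\kappa^{-1/2}).$$

### D.4 Optimizing the ratio

All cases give $G(r)\lesssim1$, and part 1 gives $G(3\kappa)\asymp1$. This proves part 2.

Now let $\kappa,\kappa_x\to\infty$. Outside the range of D.1, we have $G(r)\le1/\sqrt2+o(1)$ uniformly. Within that range, (9) gives $G(r)\lesssim m^{-1/4}$. It also gives, uniformly for bounded $m$,
$$G(r)=16\cdot3^{-9/4}\,m^{-3/4}\sqrt{m-1}+o(1).$$
The function of $m\geq1$ on the right has its unique maximum at $m=3$. A neighborhood of this point belongs to the range of D.1 once $\mu_x$ is small. The maximum value is $16\sqrt2/27$, which exceeds $1/\sqrt2$. Thus $\sup_rG(r)\to16\sqrt2/27$, and this value is approached exactly when $r/\kappa\to3$. This proves part 3. $\blacksquare$
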